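# A Short Convergence Proof for Actor-Critic with Grassmannian Feature Search

Claude

*Autonomous unpublished manuscript*

***Abstract*— Prabuchandran, Bhatnagar and Borkar proposed an actor-critic algorithm that combines simultaneous perturbation stochastic approximation (SPSA) with feature search on the Grassmannian. Their main theorem asserts almost sure convergence of the policy parameter to the Karush-Kuhn-Tucker (KKT) set. As printed, the theorem is false, so it cannot be proved at full strength. We prove its conclusion after three repairs: the evaluation phases grow in length, the critic has a reset that acts only finitely often, and the set of KKT values contains no interval. A counterexample accompanies each repair. The proof is self-contained and uses no limiting differential equation. One quadratic Lyapunov function handles all three recursions of the critic, and one distance inequality handles the actor.**

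***Index Terms*— Actor-critic, feature adaptation, Grassmann manifold, SPSA, stochastic approximation, Lyapunov function.**

## I. Introduction

Actor-critic methods control a Markov decision process (MDP) from simulated transitions. A critic estimates the value of the current policy, and an actor uses the estimate to improve that policy. A critic with fixed linear features generally retains an approximation error, which is a reason to learn the features as well.

In [3], the residual gradient scheme of [4] is combined with gradient descent on the Grassmannian of feature subspaces. In [1], this critic is coupled to an SPSA actor [5], and Theorem 2 there states that the actor converges to the KKT set of the weighted discounted cost. The proof is given in outline. It passes through four ordinary differential equations (ODEs) and draws on results from [6] on stability, timescale separation and avoidance of traps. A journal sequel is [2]. We have seen only its abstract, so our comparisons and counterexamples concern [1].

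General convergence theorems do not directly complete the outline. In [7], two-timescale schemes with Markov noise are analyzed, but the slow ODE must have a globally stable equilibrium, which the feature ODE lacks. Projected recursions like the actor's are treated through differential inclusions in [8], and through a projected ODE on boxes in [9].

We show that the theorem needs repair, and prove the repaired theorem directly. Two observations make the proof short.

1. The actor sees the features $\Phi$ and weights $r$ only through $v=\Phi r$. Up to noise and a tracking error, $v$ performs preconditioned descent on a strongly convex quadratic. No manifold analysis or separate treatment of timescales is needed.
2. If the cost does not fall shortly after the actor visits a limit point, a single distance estimate shows that the point is KKT. No projected ODE is needed.

The only probabilistic tools are $L^2$ martingale convergence, Doob's inequality and geometric mixing of finite chains.

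Several devices are borrowed. Composite Lyapunov functions come from singular perturbation theory [12], and our treatment of Markov noise is the perturbed Lyapunov method of [13]. Resets that eventually stop appear in [14], and growing intervals between SPSA updates in [15]. For the actor we combine the regret inequality for projected gradient steps [11] with Nurminskii's level-crossing technique, as used in [10]. Whitney's function [16], or its construction, underlies earlier pathologies of gradient dynamics in [17], [18].

Section II fixes the model, and Section III records properties of the Bellman error. Section IV gives the algorithm and Section V proves convergence. Section VI contains the counterexamples, and Section VII concludes.

## II. The Framework and Preliminaries

The MDP has states $1,\dots,N$, finitely many actions, costs $k(i,a)$ and discount factor $\gamma\in(0,1)$. A parameter $\theta\in\mathbb R^L$ specifies a randomized policy $\pi_\theta$, with transition matrix $P^\theta$ and expected cost vector $k^\theta$. For given weights $\beta\in\mathbb R^N$, the objective is
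$$\rho(\theta)=\beta^TV^\theta,\qquad V^\theta=(I-\gamma P^\theta)^{-1}k^\theta .$$
We write $|\cdot|$ for the Euclidean norm and $e_i$ for the unit vectors. The first two assumptions are those of [1].

*Assumption 1:* For every $\theta$, the state chain and the state-action chain are irreducible and aperiodic.

*Assumption 2:* Each $\pi_\theta(i,a)$ is $C^1$ in $\theta$.

Thus $\rho$ is $C^1$. The actor is confined to a compact set $C=\{\theta:q_i(\theta)\le0,\ 1\le i\le s\}$ with $q_i\in C^1$. Let $\Gamma$ be a measurable nearest-point map onto $C$. The identification in [1] of equilibria with KKT points presupposes some regularity of $C$, which we make explicit.

*Assumption 3:* Either $C$ is convex, or the gradients of the active constraints are linearly independent at every point of $C$.

Call $d$ *tangent* at $\bar x\in C$ if there are points $x_\tau=\bar x+\tau d+o(\tau)$ in $C$ as $\tau\downarrow0$. The KKT set is
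$$\mathcal K=\{\bar x\in C:\langle\nabla\rho(\bar x),d\rangle\ge0\text{ for all }d\text{ tangent at }\bar x\}.$$
This is the equilibrium set of the projected descent ODE [1, (28)].

We need one property of the projection. As $u\to\bar x$ and $x\to\bar x$ with $x\in C$,
$$\langle u-\Gamma u,\;x-\Gamma u\rangle\le o(1)\,|u-\Gamma u|\,|x-\Gamma u|. \tag{1}$$
For convex $C$ the left side is nonpositive. In the other case put $z=\Gamma u$. The multiplier rule gives $u-z=\sum_i\mu_i\nabla q_i(z)$, summed over the constraints active at $z$, with $\mu_i\ge0$. Independence at $\bar x$ gives $\sum_i\mu_i=O(|u-z|)$. Finally, $q_i(x)\le0=q_i(z)$ gives $\langle\nabla q_i(z),x-z\rangle\le o(|x-z|)$. This proves (1).

The next assumption is absent from [1].

*Assumption 4:* The set $\rho(\mathcal K)$ contains no interval of positive length.

It is customary in this subject [8]–[10]. If $\rho$ and the $q_i$ are $C^L$ and the active gradients are independent, it follows from Sard's theorem on each face of $C$. In particular it holds for the Gibbs policies of [1] on a box or a ball.

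## III. Properties of the Bellman Error

Fix a compact set $\Theta$ containing all the perturbed parameters that the algorithm can use. By Assumptions 1 and 2, the entries of $(P^\theta)^{N^2}$ are bounded away from zero on $\Theta$. Hence the chains mix at a uniform geometric rate, and their stationary laws $d^\theta$ are positive and continuous in $\theta$.

Let $D^\theta=\operatorname{diag}(d^\theta)$ and $H_\theta=(I-\gamma P^\theta)^TD^\theta(I-\gamma P^\theta)$. The mean square Bellman error of $v\in\mathbb R^N$ is
$$G_\theta(v)=\|k^\theta-(I-\gamma P^\theta)v\|_{D^\theta}^2=(V^\theta-v)^TH_\theta(V^\theta-v).$$
Put $g_\theta(v)=H_\theta(V^\theta-v)=-\tfrac12\nabla G_\theta(v)$. On $\Theta$ we have $H_\theta\succeq\mu I$ for some $\mu>0$, so
$$\mu|v-V^\theta|^2\le G_\theta(v)\le|g_\theta(v)|^2/\mu. \tag{2}$$

Adding a constant to the costs shifts $\rho$ by a constant and preserves $\mathcal K$. We run the algorithm with costs shifted so that $k\ge1$. Let $v^\circ=\mathbf 1/(1-\gamma)$, where $\mathbf 1$ is the all-ones vector.

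*Lemma 1:* For all sufficiently large $R$ and all $\theta\in\Theta$,
$$G_\theta(v)\ge G_\theta(v^\circ)+\tfrac12\quad\text{whenever }|v|\notin[\tfrac18,R].$$

*Proof:* For large $|v|$ use (2). For small $|v|$, let $\bar k=(d^\theta)^Tk^\theta\ge1$. Since $(I-\gamma P^\theta)v^\circ=\mathbf 1$,
$$G_\theta(v^\circ)=G_\theta(0)-2\bar k+1\le G_\theta(0)-\bar k.$$
If $|v|<1/8$, every entry of $(I-\gamma P^\theta)v$ is at most $1/4$, so $G_\theta(v)\ge G_\theta(0)-\bar k/2$. ∎

Fix such an $R$. Write $v^\circ=\Phi^\circ r^\circ$, where $\Phi^\circ$ is an $N\times K$ matrix with orthonormal columns.

## IV. The Actor-Critic Control Algorithm

Simulation steps are indexed by $t$ and actor updates by $n$. At the start of epoch $n$, a vector $\Delta_n$ is drawn uniformly from $\{\pm1\}^L$, independently of the past. The epoch consists of two *phases*, of deterministic lengths $M_n^+$ and $M_n^-$. They use the policies $\theta_n+\epsilon_n\Delta_n$ and $\theta_n-\epsilon_n\Delta_n$, respectively.

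The critic stores $r_t\in\mathbb R^K$, $y_t\in\mathbb R^N$ and an $N\times K$ matrix $\Phi_t$ with orthonormal columns. Their initial values, and $\theta_1\in C$, are arbitrary but fixed. Put $v_t=\Phi_tr_t$ and $\Pi_t=\Phi_t\Phi_t^T$, and note that $|v_t|=|r_t|$.

From state $X_t$, the current policy generates two conditionally independent action and next-state pairs, $(Z_t,X_{t+1})$ and $(\tilde Z_t,\tilde X_{t+1})$. Define
$$\begin{aligned}
\psi_t&=k(X_t,Z_t)+\gamma v_t(X_{t+1})-v_t(X_t), & \hat g_t&=\psi_t\,(e_{X_t}-\gamma e_{\tilde X_{t+1}}),\\
\tilde\psi_t&=k(X_t,\tilde Z_t)+\gamma v_t(\tilde X_{t+1})-v_t(X_t), & \tilde g_t&=(\psi_{t+1}-\gamma\tilde\psi_t)\,e_{X_{t+1}}.
\end{aligned}$$

**(A) Weights and gradient tracker.**
$$r_{t+1}=r_t+a_t\Phi_t^T\hat g_t,\qquad y_{t+1}=y_t+a_t(\tilde g_t-y_t). \tag{3}$$

**(B) Features.** With GS denoting Gram-Schmidt orthonormalization,
$$\Phi_{t+1}=\mathrm{GS}\big(\Phi_t+2b_t(I-\Pi_t)y_tr_t^T\big). \tag{4}$$
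If $|r_{t+1}|\notin[1/8,R]$, *reset* $(\Phi_{t+1},r_{t+1})$ to $(\Phi^\circ,r^\circ)$. The same test is applied to the initial values.

**(C) Policy.** Let $\hat\rho_n^\pm$ be the values of $\beta^Tv_t$ at the ends of the two phases. Then
$$\theta_{n+1}=\Gamma(\theta_n-c_nY_n),\qquad Y_n=\frac{\hat\rho_n^+-\hat\rho_n^-}{2\epsilon_n}\,\Delta_n. \tag{5}$$

*Assumption 5:* The sequences $a_t,b_t,c_n$ are positive, nonsummable and square summable, and $b_t/a_t\to0$. Also $0<\epsilon_n\to0$ and $c_n/\epsilon_n\to0$.

These conditions follow from those of [1], which refers to [5] for the choice of $\epsilon_n$. The requirement in [5] is $\sum_n(c_n/\epsilon_n)^2<\infty$.

Let $\alpha_n$ be the sum of $a_t^2$ over epoch $n$. Let $B_n$ be the smaller of the sums of $b_t$ over its two phases.

*Assumption 6:* $B_n/\log(1/\epsilon_n)\to\infty$ and $\sum_n\alpha_n/\epsilon_n^4<\infty$.

For any sequences satisfying Assumption 5, this can be arranged by choosing the phase lengths alone. Extend each phase of epoch $n$ until its sum of $b_t$ exceeds $n\log(1/\epsilon_n)$ and the remaining tail of $\sum a_t^2$ is below $2^{-n}\epsilon_{n+1}^4$. An explicit schedule is $a_t=t^{-0.6}$, $b_t=t^{-0.8}$, $c_n=1/n$, $\epsilon_n=n^{-0.1}$, $M_n^\pm=n^5$.

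The algorithm of [1] has $M_n^\pm\equiv M$ and no reset. Its printed $y$-update, [1, (16)], has an unmatched parenthesis and omits $\gamma$. We have written the version whose mean field is the one stated in [1, (23)]. This also requires that $\tilde\psi_t$ use its own action $\tilde Z_t$.

## V. Convergence Analysis

We begin with the critic. The reset bounds $v_t$, and hence $\hat g_t$ and $\tilde g_t$. Once $a_t\le1$, the vector $y_{t+1}$ is a convex combination of $y_t$ and $\tilde g_t$, so it is bounded too. These bounds, and the $O(\cdot)$ constants in the analysis of the critic, are deterministic and uniform over $\Theta$.

Since $\Phi_t^T(I-\Pi_t)=0$, the matrix inside GS in (4) has a Gram matrix that is $\succeq I$ and equals $I+O(b_t^2)$. Thus GS is defined and changes that matrix by $O(b_t^2)$. Multiplying the updates of $\Phi$ and $r$ gives, at a step without reset,
$$v_{t+1}=v_t+a_t\Pi_t\hat g_t+2b_t|v_t|^2(I-\Pi_t)y_t+O(a_t^2). \tag{6}$$

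Now freeze $v$ and $\theta$, and let $z=k^\theta-(I-\gamma P^\theta)v$. Given $X_t=i$, both $\psi_t$ and $\tilde\psi_t$ have mean $z(i)$. By conditional independence of the two samples, the stationary means are
$$\mathbb E\hat g_t=\mathbb E\tilde g_t=D^\theta z-\gamma(P^\theta)^TD^\theta z=g_\theta(v). \tag{7}$$

Our Lyapunov function is
$$W_\theta(v,y)=G_\theta(v)+\lambda|y-g_\theta(v)|^2.$$
We choose $\lambda\in(0,1]$ so small that, for all $\theta\in\Theta$, we have $\lambda\|H_\theta\|^2\le1$ and the second term is at most $1/4$ on the bounded range of the iterates.

*Lemma 2:* There is $\kappa>0$ such that the following holds for all large $t$. Let $\theta\in\Theta$, $1/8\le|v|\le R$, $g=g_\theta(v)$, and let $\Pi$ be an orthogonal projection. Then the mean increments
$$\delta v=a_t\Pi g+2b_t|v|^2(I-\Pi)y,\qquad\delta y=a_t(g-y)$$
satisfy $\langle\nabla W_\theta(v,y),(\delta v,\delta y)\rangle\le-\kappa b_tW_\theta(v,y)$.

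*Proof:* Write $a=a_t$, $b=2b_t|v|^2$, $w=y-g$, $g_1=\Pi g$ and $g_2=g-g_1$. The inner product equals $-2\langle g,\delta v\rangle+2\lambda\langle w,H_\theta\delta v-aw\rangle$. By Young's inequality,
$$\begin{aligned}
-2\langle g,\delta v\rangle&\le-2a|g_1|^2-b|g_2|^2+b|w|^2,\\
2\lambda\langle w,H_\theta\delta v-aw\rangle&\le-\lambda a|w|^2+|\delta v|^2/a\\
&\le-\lambda a|w|^2+a|g_1|^2+\tfrac{2b^2}{a}\big(|g_2|^2+|w|^2\big).
\end{aligned}$$
Since $b/a\to0$ uniformly, the sum is eventually at most $-\frac b2(|g|^2+|w|^2)$. Now use $b\ge b_t/32$ and (2). ∎

Within a phase with policy $\theta$, including at its end, write $W_t=W_\theta(v_t,y_t)$.

*Lemma 3:* Almost surely there are numbers $\eta_n=o(\epsilon_n^2)$ with the following property for large $n$. If the steps $s,\dots,u-1$ lie in one phase of epoch $n$ and involve no reset, then
$$W_u\le\exp\Big(-\kappa\sum_{t=s}^{u-1}b_t\Big)W_s+\eta_n. \tag{8}$$

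*Proof:* Let $\omega_t=(X_t,Z_t,X_{t+1},\tilde Z_t,\tilde X_{t+1})$, and let $\mathcal F_t$ be the history through $\omega_t$. Then $x_t=(v_t,y_t,\Pi_t)$ is $\mathcal F_t$-measurable. For fixed $x=(v,y,\Pi)$ define
$$h_t(x)=\langle\nabla_vW_\theta,\Pi(\hat g_t-g_\theta(v))\rangle+\langle\nabla_yW_\theta,\tilde g_t-g_\theta(v)\rangle,$$
where $\hat g_t$ and $\tilde g_t$ are computed from $(\omega_t,\omega_{t+1})$ with $v$ frozen. This is a polynomial in $x$ with bounded coefficients. By (7) its stationary mean is zero.

At a step without reset, replacing $v_{t+1}$ by $v_t$ in $\psi_{t+1}$ changes $y_{t+1}$ by $O(a_t^2)$. So (6), Taylor's formula and Lemma 2 give
$$W_{t+1}\le(1-\kappa b_t)W_t+\zeta_t,\qquad\zeta_t=a_th_t(x_t)+O(a_t^2). \tag{9}$$

We next bound sums of the $\zeta_t$. Let $\mathcal I$ be the phase without its last step, so that $\omega_j$ and $\omega_{j+1}$ use the same policy for $j\in\mathcal I$. For $t$ in the phase put
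$$U_t(x)=\sum_{j\in\mathcal I,\,j\ge t}a_j\,\mathbb E[h_j(x)\mid\mathcal F_t],\qquad\bar a_t=\sum_{j\in\mathcal I,\,j\ge t}\sigma^{j-t}a_j,$$
where $\sigma\in(0,1)$ is a uniform mixing rate. Both $U_t$ and its Lipschitz constant are $O(\bar a_t)$ on bounded sets. By Cauchy-Schwarz, $\sum_t\bar a_t^2=O(\alpha_n)$.

Whether or not resets occur, the variables
$$m_t=a_th_t(x_t)+U_{t+1}(x_t)-U_t(x_t),\qquad t\in\mathcal I,$$
are martingale differences with $\sum_t\mathbb E m_t^2=O(\alpha_n)$. Let $m_n^*$ be the largest absolute sum of consecutive $m_t$ within either phase of epoch $n$. Doob's inequality gives $\mathbb E(m_n^*)^2=O(\alpha_n)$. By Assumption 6, $\sum_n(m_n^*)^2/\epsilon_n^4<\infty$ almost surely, so $m_n^*=o(\epsilon_n^2)$.

At a step $t\in\mathcal I$ without reset, $x_{t+1}-x_t=O(a_t)$, so
$$a_th_t(x_t)=m_t+U_t(x_t)-U_{t+1}(x_{t+1})+O(a_t\bar a_{t+1}).$$
The $U$ terms telescope, and the last step of the phase contributes $O(a_t)=O(\sqrt{\alpha_n})$. Every sum of $\zeta_t$ over consecutive reset-free steps of the phase is therefore at most
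$$\eta_n:=m_n^*+O(\sqrt{\alpha_n})=o(\epsilon_n^2).$$

Finally, iterate (9). The weight of $\zeta_t$ is $\prod_{t<j<u}(1-\kappa b_j)$, which lies in $[0,1]$ and increases with $t$. By summation by parts, the weighted sum is also at most $\eta_n$. ∎

*Proposition 1:* Almost surely there are finitely many resets, and
$$\hat\rho_n^\pm=\rho(\theta_n\pm\epsilon_n\Delta_n)+o(\epsilon_n). \tag{10}$$

*Proof:* In a phase with policy $\theta$, consider the excess $E_t=W_t-G_\theta(v^\circ)$. Every phase ends with $E\le1/4+o(1)$. Indeed, if the phase has no reset, (8) gives $W=o(1)$ at its end. If it has one, then $E\le1/4$ just after the last reset, and (8) applies from there.

The policies of successive phases differ by $O(\epsilon_n+\epsilon_{n+1}+c_n/\epsilon_n)=o(1)$. By uniform continuity, every late phase therefore begins with $E\le1/3$.

Suppose such a phase has a first reset, at step $u$. By (8), $E_u\le1/3+\eta_n$. The rejected value vector $v'$ is within $O(a_u)$ of $v_u$, so $G_\theta(v')\le G_\theta(v^\circ)+1/3+o(1)$. This contradicts Lemma 1.

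Thus (8) applies across the whole of every late phase. At its end, $W\le O(e^{-\kappa B_n})+\eta_n=o(\epsilon_n^2)$ by Assumption 6. Now (2) gives (10). ∎

We turn to the actor, which needs nothing from the critic except (10). Since $\nabla\rho$ is uniformly continuous on compact sets, (10) gives
$$Y_n=\nabla\rho(\theta_n)+\xi_n+o(1),\qquad\xi_n=(\Delta_n\Delta_n^T-I)\nabla\rho(\theta_n). \tag{11}$$
The $\xi_n$ are bounded martingale differences. Hence $\sum c_n\xi_n$ and $\sum c_n\langle\xi_n,\theta_n\rangle$ converge almost surely. Fix a sample path on which (11) holds and both series converge. On this path $Y_n$ is bounded and $\theta_{n+1}-\theta_n=O(c_n)$.

Let $J(n,\tau)$ be the shortest interval of indices starting at $n$ over which $\sum c_j\ge\tau$.

*Lemma 4:* Let $\tau_0>0$. Suppose that, along a subsequence, $\theta_n\to\bar x$ and
$$\min_{j\in J(n,\tau_0)}\rho(\theta_j)\ge\rho(\bar x)-o(1).$$
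Then $\bar x\in\mathcal K$.

*Proof:* Let $d$ be tangent at $\bar x$, and take $x=\bar x+\tau d+o(\tau)$ in $C$ with $\tau<\tau_0$. In the estimates below, $n\to\infty$ along the subsequence first, and $\tau\downarrow0$ afterwards.

For $j\in J=J(n,\tau)$, the points $\theta_j$, $\theta_{j+1}$ and $x$ are within $O(\tau)$ of $\bar x$. Put $u=\theta_j-c_jY_j$, so that $|u-\theta_{j+1}|=O(c_j)$. By (1),
$$\begin{aligned}
|\theta_{j+1}-x|^2&\le|u-x|^2+2\langle u-\theta_{j+1},x-\theta_{j+1}\rangle\\
&\le|\theta_j-x|^2-2c_j\langle Y_j,\theta_j-x\rangle+O(c_j^2)+c_j\,o(\tau).
\end{aligned}$$
Sum over $J$ and insert (11). The noise sum $\sum_Jc_j\langle\xi_j,\theta_j-x\rangle$ vanishes as $n\to\infty$, because the two series converge. Therefore
$$2\sum_{j\in J}c_j\langle\nabla\rho(\theta_j),\theta_j-x\rangle\le\tau^2|d|^2+o(\tau^2).$$
On the other hand, continuity of $\nabla\rho$ and the hypothesis give
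$$\langle\nabla\rho(\theta_j),\theta_j-x\rangle=\rho(\theta_j)-\rho(x)+o(\tau)\ge-\tau\langle\nabla\rho(\bar x),d\rangle+o(\tau).$$
Since $\sum_Jc_j\to\tau$, we obtain $-2\langle\nabla\rho(\bar x),d\rangle\le|d|^2$. Replace $d$ by $sd$, divide by $s$ and let $s\downarrow0$. ∎

We can now prove the repaired form of [1, Theorem 2].

***Theorem 1:*** Under Assumptions 1–6, for any initial values, the algorithm of Section IV satisfies
$$\operatorname{dist}(\theta_n,\mathcal K)\to0\quad\text{almost surely.}$$
The same holds under Assumptions 2–5 if (5) uses the exact values $\rho(\theta_n\pm\epsilon_n\Delta_n)$, as displayed in [1, (18)].

*Proof:* In both cases (10) holds, so we may work on a path fixed as above. Suppose that
$$\liminf\rho(\theta_n)<\ell<\ell'<\limsup\rho(\theta_n).$$
Then there are infinitely many $n$ such that $\rho(\theta_{n-1})\le\ell$ and $\rho(\theta_j)>\ell$ from $j=n$ until $\rho(\theta_j)$ exceeds $\ell'$. The increments of $\rho(\theta_j)$ are $O(c_j)$. Hence $\rho(\theta_n)\to\ell$ along these indices, and for some fixed $\tau_0>0$ each late climb covers $J(n,\tau_0)$.

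Pass to a convergent subsequence. Lemma 4 gives $\ell\in\rho(\mathcal K)$. As $\ell$ ranges over an interval, this contradicts Assumption 4.

Thus $\rho(\theta_n)$ converges. Lemma 4 now applies to every convergent subsequence of $\theta_n$, and compactness of $C$ finishes the proof. ∎

Without Assumption 4, at least one limit point still lies in $\mathcal K$. To see this, apply Lemma 4 to a convergent subsequence attaining $\liminf\rho(\theta_n)$.

## VI. Counterexamples

Example 1 refutes [1, Theorem 2] for the algorithm as described there. Example 2 shows that long phases alone do not repair it. Example 3 refutes the theorem when the actor is given exact values.

*Example 1 (phases of fixed length $M$):* Take $N=K=L=1$, $\beta=1$ and $\gamma=1/2$. There are two actions, of costs 1 and 2, and the second has probability $e^\theta/(1+e^\theta)$. Then $\rho'>0$. With $C=[-M,M]$ we have $\mathcal K=\{-M\}$.

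In epoch $n$ use the step sizes $n^{-0.6},n^{-0.8},n^{-1}$ from the experiments of [1], and any $\epsilon_n\ge n^{-0.1}$ tending to zero. Start from $\Phi=1$, $r=3$ and $\theta_1=0$. Then $\Phi_t\equiv1$ and
$$r_{t+1}=r_t+\tfrac{a_t}{4}\big(2k(X_t,Z_t)-r_t\big).$$
So $r_t\in[2,4]$ and $|r_{t+1}-r_t|\le a_t/2$. The two estimates are read $M$ steps apart, which gives $|\hat\rho_n^+-\hat\rho_n^-|\le Mn^{-0.6}/2$. Hence
$$\sum_n|\theta_{n+1}-\theta_n|\le\frac M4\sum_nn^{-3/2}<\frac{3M}4.$$
On every sample path, $\theta_n$ stays at distance at least $M/4$ from $\mathcal K$. A reset with $R\ge4$ would never act.

The mechanism is general. With fixed $M$ and a bounded critic of step size $a(n)$ in epoch $n$, the actor moves by $O(a(n)c_n/\epsilon_n)$. By Cauchy-Schwarz this is summable whenever $\sum(c_n/\epsilon_n)^2<\infty$.

*Example 2 (no cost shift or reset):* Take three states. Under either action, state $i$ moves uniformly to a state $j$ with $|j-i|\le1$. Costs vanish in states 1 and 2, and equal 1 or 2 in state 3 according to the action. Use the policy of Example 1, positive weights $\beta$ and $C=[-1,1]$. Again $\rho'>0$.

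Start from $\Phi=e_1$, $r=0$ and $\theta_1=0$. While $r_t=0$, the features do not move and $\psi_t$ vanishes unless $X_t=3$. In that case $\tilde X_{t+1}\ne1$, so $\Phi_t^T\hat g_t=0$ always. Thus $r_t\equiv0$ and $\theta_n\equiv0\notin\mathcal K$, whatever the phase lengths. In [1], such traps are set aside by an unspecified richness condition on the noise.

*Example 3 (exact values, without Assumption 4):* By [16], there are $f\in C^1(\mathbb R^2)$ and an arc $\Lambda$ on which $\nabla f=0$ but $f$ is not constant. After shortening $\Lambda$ and changing $f$ affinely, we have $f=\pm1$ at the endpoints $x_\pm$.

Put $F(x,z)=f(x)\cos z$ on $\mathbb R^3$. The arcs $\Lambda\times\{0\}$ and $\Lambda\times\{\pi\}$ consist of critical points. Gradient descent runs up the side $\{x_+\}\times(0,\pi)$ and down the side $\{x_-\}\times(0,\pi)$. These four pieces form a loop through the noncritical point $p=(x_+,\pi/2)$. We make the actor circle it forever.

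*Step 1: approximate gradient flows.* For $\delta=1/2,1/3,\dots$ in turn, list points going once round the loop from $(x_-,0)$. On the critical arcs, endpoints included, use steps of length at most $\delta$. Inside each side, list only the points at heights $\delta$ and $\pi-\delta$, and call the step between them *long*. All other steps are *short*.

This produces points $p_j$ with scales $\delta_j\to0$. Let $\mathcal N_j$ be the closed $3\delta_j$-neighbourhood of the segment $[p_j,p_{j+1}]$. Put $\Psi_j(\theta)=\theta-p_{j+1}$ for a short step, and $\Psi_j(x,z)=\nabla F(x_\pm,z)$ for a long step on the side over $x_\pm$. These fields are Lipschitz, and $\sup_{\mathcal N_j}|\Psi_j-\nabla F|\to0$.

Choose radii $s_j\le\delta_j$ and times $T_j\ge1$ so that the flow of $-\Psi_j$ carries the ball $B(p_j,s_j)$ into $B(p_{j+1},s_{j+1}/2)$ at time $T_j$, staying within $\delta_j$ of the segment. For a short step, take $s_j=\delta_j$ and $T_j$ large. For a long step, take $T_j$ to be the travel time from $p_j$ to $p_{j+1}$, and $s_j$ small. These choices are consistent because long steps are never consecutive.

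*Step 2: realization by SPSA.* Identify $\mathbb R^3$ isometrically with $E=\nu^\perp\subset\mathbb R^4$, where $\nu=(1,2,4,8)$. Let $Q$ be the orthogonal projection onto $E$. Let $C$ be a closed ball of $E$ with all the $\mathcal N_j$ well inside it.

Choose smooth, compactly supported $u_j:E\to E$ with $\sup|u_j|\to0$. We may make $u_j$ as close as we wish to $\Psi_j-\nabla F$ on $\mathcal N_j$. Let $\chi$ be smooth and supported in $[-1/2,1/2]$, with $\chi(0)=1$. For $\epsilon=\epsilon^{(j)}>0$ define
$$F_j(\theta)=\epsilon\sum_{\Delta\in\{\pm1\}^4}\chi\big(\langle\nu,\theta\rangle/\epsilon-\langle\nu,\Delta\rangle\big)\,\big\langle u_j(Q(\theta-\epsilon\Delta)),\Delta\big\rangle.$$
The numbers $\langle\nu,\Delta\rangle$ are distinct odd integers in $[-15,15]$. So $F_j$ is supported where $\epsilon/2\le|\langle\nu,\theta\rangle|\le16\epsilon$, and
$$F_j(\theta\pm\epsilon\Delta)=\pm\epsilon\langle u_j(\theta),\Delta\rangle\qquad(\theta\in E).$$
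Also $|\nabla F_j|=O(\sup|u_j|+\epsilon\sup\|Du_j\|)$. If $\epsilon^{(j)}$ decreases fast enough, the supports are disjoint and the $C^1$ norms tend to zero. Then $\rho=F\circ Q+\sum_jF_j$ is $C^1$ and equals $F$ on $E$.

Start at $p_1$. In stage $j$, run (5) with exact values, perturbation $\epsilon^{(j)}$ and constant step $c^{(j)}$, for an integer number $T_j/c^{(j)}$ of updates. The conditional mean of $QY_n$ is $\nabla F(\theta_n)+u_j(\theta_n)$, up to an error that tends to zero uniformly with $\epsilon^{(j)}$.

Choose $u_j$ accurately enough, then $\epsilon^{(j)}$ small enough, then $c^{(j)}$ small enough. By the inequalities of Doob and Gronwall, iterates starting in $B(p_j,s_j)$ follow the flow of $-\Psi_j$ to within $s_{j+1}/2$ throughout stage $j$, with probability at least $1-2^{-j-1}$. We may also require $T_jc^{(j)}/(\epsilon^{(j)})^2\le2^{-j}$. Then $\sum c_n=\infty$ and $\sum(c_n/\epsilon_n)^2<\infty$.

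With probability at least $1/2$ all stages succeed, and $p$ is a limit point of $\theta_n$. But $p$ is in the relative interior of $C$ and $\nabla F(p)\ne0$, so $p$ has positive distance from $\mathcal K$.

Finally, $\rho$ comes from an MDP. Cut it off smoothly outside the bounded region where it is evaluated, so that $|\rho|<\bar\rho$ for some constant $\bar\rho$. Take one state, $\beta=1$, and two actions with costs $\pm(1-\gamma)\bar\rho$ and probabilities $\frac12\pm\rho(\theta)/(2\bar\rho)$. Assumptions 1–3 hold, and the objective is $\rho$.

## VII. Concluding Remarks

The convergence theorem of [1] fails as printed, both with the critic's estimates and with exact values. We proved its conclusion under Assumption 4, with growing phases and a reset, for every initialization and for $C^1$ policies. Working with $\Phi r$ reduces the critic to one drift inequality. It also yields the accuracy $o(\epsilon_n)$ used by the actor, which convergence of the critic for a frozen policy does not provide.

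Part of the economy comes from the reset, which replaces the stability and trap-avoidance theorems, although it eventually stops acting. We have not shown that its upper threshold is necessary, and we leave open whether a natural condition on the simulation noise can replace the lower one. Like [1, Theorem 2], our theorem concerns KKT points. It does not assert that the limit points are local minima.
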